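# A polynomial algorithm for random big-bucket lot-sizing problems with spare capacity and bounded prices: Zero setup times

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we show that windows of a fixed number of periods suffice to solve a class of random big-bucket lot-sizing problems exactly. Setup times are zero. Demands, setup costs and holding costs are independent, with densities bounded above and below on fixed positive ranges. We assume that there is spare capacity on average over time, and that the capacity prices of the linear relaxation stay below an explicit threshold. Such instances are strongly NP-hard in the worst case. We give an algorithm that is polynomial in both the number of items $n$ and the number of periods $T$, and that never returns a suboptimal solution. The probability that the assumptions hold and the algorithm fails is at most $1/(nT)$. The price assumption can be dropped if the cost ranges are wide relative to their means, under two further conditions on the capacities. The main step is a locality theorem: with high probability, every optimal solution has reduced cost $O(\log^2(nT)/n)$ per period on every time interval.

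## 1. Introduction

Lot-sizing decides when and how much to produce so that demand is met at minimum setup and holding cost. In the big-bucket problem, many items share the capacity of each period. A successful line of research attacks this problem through subproblems with few periods. Doostmohammadi and Akartunalı (2018) derived valid inequalities for two-period subproblems with zero setup times. In their random tests the inequalities were about as effective for 24 periods as for 12, and they ended by asking what $k$-period subproblems can achieve.

We study the underlying question: can subproblems of fixed length solve a typical instance, however long its horizon? Our contributions concern independent continuous data, with spare capacity and bounded capacity prices as defined in Section 2. They are:

(i) a locality theorem that bounds the reduced cost of an optimal solution on every interval;

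(ii) one inequality per period, satisfied by all optimal solutions, that leaves polynomially many setup vectors;

(iii) an exact polynomial algorithm that links $k$-period windows, with $k$ independent of $n$ and $T$.

These results hold with high probability. We also show that the same class of instances is strongly NP-hard in the worst case.

### 1.1. Literature review

The multi-item problem is strongly NP-hard without setup times (Chen & Thizy, 1990). Its standard bound is due to Manne (1958). It is also given by the $(\ell,S)$ inequalities of Barany, Van Roy, and Wolsey (1984) and by the compact formulation of Krarup and Bilde (1977). Bitran and Matsuo (1986) bounded its error. Short windows appear in the single-period relaxation of Miller, Nemhauser, and Savelsbergh (2003), the approximate formulations of Van Vyve and Wolsey (2006), and the two-period closures of Akartunalı, Fragkos, Miller, and Wu (2016). Federgruen, Meissner, and Tzur (2007) proved asymptotic optimality of interval heuristics. None of these results gives exact solutions in polynomial time.

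The probabilistic analysis of integer programs includes the work of Lueker (1982), Goldberg and Marchetti-Spaccamela (1984), and Dyer and Frieze (1989). Dey, Dubey, and Molinaro (2021), Borst, Dadush, Huiberts, and Tiwari (2023), and Borst, Dadush, and Mikulincer (2023) extended it to branch-and-bound. These papers round the linear solution with variables of small reduced cost, and then enumerate the solutions whose reduced cost is below the gap. The running times are polynomial for a fixed number of constraints, with an exponent that grows with that number. Dey, Molinaro, and Xu (2026) analyze branch-and-price for random two-stage programs. We know of no earlier polynomial bound for random lot-sizing with unboundedly many items and capacity constraints.

We borrow the rounding and enumeration scheme from this literature, a subset sum theorem from Lueker (1998), and the passage from rounded data to exact optima from Beier and Vöcking (2006). The new ingredient is a local bound that replaces the global gap. Its cut-and-paste proof is in the spirit of uniform energy estimates in the calculus of variations (Alberti, Choksi, & Otto, 2009).

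Section 2 presents the model and the main result. Section 3 analyzes the Lagrangian relaxation and its two-period pieces. Section 4 derives the inequalities, and Section 5 gives the algorithm. The longer proofs are in the Supplement.

## 2. A random model for the big-bucket lot-sizing problem

Let $x^i_t$, $y^i_t$ and $s^i_t$ be the production, setup and stock variables of item $i\le n$ in period $t\le T$. With $M^i_t=\sum_{u\ge t}d^i_u$, the problem is

$$z^*=\min\ \sum_{i,t}\big(f^i_ty^i_t+h^i_ts^i_t\big)\tag{1}$$

$$x^i_t+s^i_{t-1}-s^i_t=d^i_t,\qquad x^i_t\le M^i_ty^i_t\qquad\text{for all } i,t,\tag{2}$$

$$\sum_i x^i_t\le C_t\qquad\text{for all } t,\tag{3}$$

$$y\in\{0,1\}^{nT},\quad x,s\ge0,\quad s^i_0=s^i_T=0.\tag{4}$$

Write $D_t=\sum_id^i_t$ and $S_t=\sum_is^i_t$. The *load* of period $t$ is $\sum_ix^i_t=D_t+S_t-S_{t-1}$, and its *slack* is $C_t$ minus the load.

A *plan* is a solution of (2) and (4) for one item. Given prices $\pi\ge0$, its *priced cost* is $\sum_t(f_ty_t+h_ts_t+\pi_tx_t)$. Let $\mathcal L(\pi)$ be the sum of the minimum priced costs of all items, minus $\sum_t\pi_tC_t$. The maximum of $\mathcal L$ is the value $z_{LP}$ of Manne's linear relaxation.

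From now on, $\pi$ is the lexicographically smallest maximizer of $\mathcal L$. A plan of minimum priced cost is called *cheapest*. In an optimal linear solution, each item uses a convex combination of cheapest plans, and periods with a positive price have no slack.

### 2.1. Assumptions and main result

Fix intervals $[\underline d,\overline d]$, $[\underline f,\overline f]$ and $[\underline h,\overline h]$ with positive endpoints, and fix $\phi\ge1$. The numbers $d^i_t,f^i_t,h^i_t$ are independent. Each is supported on its interval and has a density between $1/\phi$ and $\phi$ there. The densities may differ across items and periods. The capacities are nonrandom nonnegative integers.

Fix also $\delta>0$, $\kappa\ge0$ and a number $\Pi$ with

$$0\le\Pi<\min\{\overline h-\underline f/\overline d,\ \ \overline f/\underline d-\underline h\}.\tag{5}$$

We use two conditions on the realized instance.

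- **(C) Spare capacity.** The instance is feasible, and $\sum_{v=t}^u(C_v-D_v)\ge n\big(\delta(u-t+1)-\kappa\big)$ for all $t\le u$.
- **(P) Bounded prices.** $\pi_t\le\Pi$ for all $t$.

Condition (C) allows capacity to be below demand in a fixed fraction of the periods. For demands in $[10,60]$, setup costs in $[1,50]$ and holding costs in $[0.1,1]$, inequality (5) reads $0\le\Pi<59/60$.

Constants, including those in $O(\cdot)$, depend only on the quantities fixed above. As the data are real, running time counts arithmetic operations, comparisons, roundings and solutions of linear programs of polynomial size.

**Theorem 1.** *There is a deterministic algorithm with running time $(nT)^{O(1)}$ that either returns an optimal solution of (1)–(4) or reports failure. For all $n$, $T$ and capacities, the probability that (C) and (P) hold and the algorithm reports failure is at most $1/(nT)$.*

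Condition (P) is unnecessary when the cost distributions have long enough tails.

**Corollary 1.** *Fix $\underline d,\overline d,\underline f,\underline h,\delta,\kappa$ and $\mu$. There is a constant $W_0$ with the following property. Suppose that $\overline f,\overline h\ge W_0$, that all setup and holding costs have mean at most $\mu$, and that $C_t\ge\delta n$ for all $t$. Then, for a suitable $\Pi$, the probability that (C) holds, that $\sum_{v\le t}(C_v-D_v)\ge\delta n$ for all $t$, and that the algorithm reports failure is at most $2/(nT)$.*

For example, this covers shifted exponential costs conditioned to lie below a sufficiently large constant. The next result shows that the theorem needs its randomness.

**Proposition 1.** *Problem (1)–(4) is strongly NP-hard for instances with demands in $[10,60]$, setup costs in $[1,50]$ and holding costs in $[0.1,1]$ that have $\pi=0$ and satisfy (C) with $\delta=1$, $\kappa=12$.*

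Corollary 1 and Proposition 1 are proved in the Supplement.

### 2.2. The window length

Call a period *idle* in a solution if its slack is at least $\delta n/2$.

**Proposition 2.** *There are integer constants $n_0$, $\ell$ and $U\ge\overline d$ such that the following hold under (C) when $n\ge n_0$.*

1. *In an optimal linear solution, any $\ell$ consecutive periods include an idle one.*
2. *All stocks $s^i_t$ in cheapest plans and in optimal solutions of (1)–(4) are at most $U$.*

*Proof.* Choose $n_0$ with $\delta n_0/2>\overline f/\underline h$. If $v$ is idle in an optimal solution, then $s^i_{v-1}\le f^i_v/\underline h$. Otherwise, postponing slightly more than $f^i_v/\underline h$ units to $v$ would save more than a setup. If $v$ is idle in an optimal linear solution, then $\pi_v=0$, and the same move gives the same bound for every cheapest plan.

In both cases $S_{v-1}\le n\overline f/\underline h$ whenever $v$ is idle or $v=T+1$. If the preceding periods $t,\dots,v-1$ are not idle, (C) gives $S_{v-1}\ge n(\delta(v-t)/2-\kappa)$. Hence $v-t$ is less than a constant $\ell$, and every stock is at most $\ell\overline d+\overline f/\underline h$. ∎

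The window length is $k=\lfloor U/\underline d\rfloor+1$. We match production to demand first in, first out. In a plan with stocks at most $U$, any $k$ consecutive periods contain a setup, and every unit is consumed at most $k$ periods after its production.

## 3. Analysis of the Lagrangian relaxation

In Sections 3 and 4 we assume (C), (P) and $n\ge n_0$. Put

$$\lambda=1+\ln(nT),\qquad \Delta=\lambda^2/n.$$

Fix a constant $\eta$ with $0<\eta<\overline d(\overline h-\Pi)-\underline f$, which exists by (5). For each item, fix a cheapest plan $(x^\circ,y^\circ,s^\circ)$ that produces only when its entering stock is zero (Wagner & Whitin, 1958). We call it the *base plan*.

**Definition 1.** For a given item $i$:

- A period $v\ge2$ is a *renewal* if $d^i_v(h^i_{v-1}-\Pi)\ge f^i_v+\eta$. Periods $1$ and $T+1$ also count as renewals.
- A *segment* consists of the periods from one renewal up to, but excluding, the next. Segments of different items are distinct objects.
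- The *weight* $w^i_t$ is the sixth power of the length of the segment containing $t$.
- The *margin* is $m^i_t=\min\{\eta,\tilde m^i_t\}$. Here $\tilde m^i_t\in[0,\infty]$ is the increase in minimum priced cost when $y_t\ne y^\circ_t$ is imposed.

We now divide the reduced cost of a plan into local pieces. Charge to a segment $\sigma$ its setups and the priced cost of the units demanded in it. Let $v$ be its first period. Those of its units that are produced before $v$ are called *early*; let $q_\sigma$ be their amount. Postponing them to $v$, and opening $v$ if necessary, gives a *stand-alone plan* for $\sigma$. We denote its stocks by $s^\sigma_t$.

Each segment yields two *pieces*:

- The *entry piece* has support $\{v\}$. Its value is the saving from the postponement.
- The *interior piece* has support $\sigma$. Its value $r_\sigma$ is the priced cost of the stand-alone plan minus the minimum priced cost for $\sigma$ alone.

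We write $r(\tau)$ for the value of a piece $\tau$, and $|\tau|$ for the length of its support.

**Proposition 3.** *For every plan the following hold.*

1. *The entry value of $\sigma$ is at least $\eta q_\sigma/\overline d$. It is at least $\eta$ if $y_v=0$.*
2. *All values are nonnegative, and their sum is the priced cost of the plan minus that of the base plan.*
3. *If the stand-alone plan of $\sigma$ and the base plan differ in the setup of $t\in\sigma$, then $r_\sigma\ge m^i_t$.*

*Proof.* For $v=1$ nothing is postponed. For $v\ge2$, postponement saves at least $q_\sigma(h_{v-1}-\Pi)-f_v(1-y_v)$. If $y_v=0$, then $q_\sigma\ge d_v$. In either case the saving is at least $\eta q_\sigma/d_v$, which proves part 1.

It follows that the minimum priced cost of the item is the sum of the stand-alone minima, which proves part 2. For part 3, combine the stand-alone plan of $\sigma$ with the base plan on the other segments. ∎

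Every feasible solution therefore satisfies

$$\text{cost}-z_{LP}=\sum_\tau r(\tau)+\sum_t\pi_t\,\text{slack}_t.\tag{6}$$

Two-period segments play a special role. A *switch at $t$* is a segment $\{t,t+1\}$. It can use one lot, with stock $d_{t+1}$ at the end of period $t$, or two lots, with stock zero. We call $d_{t+1}$ its *size*. The priced cost of one lot minus that of two lots is

$$\xi=d_{t+1}(h_t+\pi_t-\pi_{t+1})-f_{t+1}.$$

Replanning a switch at $t$ changes $S_t$ and no other total stock.

We use two large constants, $K$ and then $K_1\ge\max\{K^2,n_0\}$. In Sections 3 and 4, hidden constants may depend on $K$ but not on $K_1$.

**Definition 2.** An instance is *regular* if it satisfies (C), (P) and $n\ge K_1\lambda$, and if the following hold for every $t$.

- **(R1)** After at most $K\lambda$ items are deleted, $\sum_iw^i_t\le Kn$.
- **(R2)** For $K\lambda<j\le n$, the $j$th smallest of the numbers $m^i_t/w^i_t$ is at least $j/(Kn)$.
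- **(R3)** For $t<T$, let $Z_t$ be the set of switches at $t$ with $|\xi|\le K\lambda/n$.
  - (a) There is an interval of length $\overline d$ such that, for each of its points $z$, some subset of $Z_t$ has total size in $[z-1/n,z]$.
  - (b) For each $j\le n/K^2$ and each sign, at least $j$ switches at $t$ outside $Z_t$ have $\xi$ of that sign and $|\xi|\le K(j+2\lambda)/n$.

A switch has margin at most $|\xi|$ in period $t+1$, so (R2) implies $|Z_t|\le K^2\lambda$. The subsets of $Z_t$ can then be listed, and regularity can be tested in polynomial time.

**Proposition 4.** *Let $K$ be sufficiently large and $n\ge K_1\lambda$. The probability that (C) and (P) hold and the instance is not regular is at most $1/(2nT)$.*

The proof is in the Supplement. The rest of this section and all of Section 4 are deterministic and concern a regular instance.

The next two propositions complement each other. The first shows that a large deviation in total stock has at least quadratic cost. The second shows that it can be corrected at quadratic cost.

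**Proposition 5.** *Take one plan per item, with all stocks at most $U$. Let $\mathcal F$ be a family of segments containing $t$, and let $R=\sum_{\sigma\in\mathcal F}r_\sigma/|\sigma|^6$. Then*

$$\sum_{\sigma\in\mathcal F}|s^\sigma_t-s^\circ_t|=O(\lambda+\sqrt{nR}),$$

*where $s^\circ_t$ refers to the item of $\sigma$.*

*Proof.* Each term is at most $U$. Fix $u$ with $|u-t|\le k$. Suppose that $N$ segments of $\mathcal F$ contain $u$ and have a stand-alone plan that differs from the base plan in the setup of $u$. By Proposition 3, their ratios $m^i_u/w^i_u$ sum to at most $R$. If $N>2K\lambda$, then (R2) shows that at least half of these ratios are at least $N/(2Kn)$. Thus $N=O(\lambda+\sqrt{nR})$.

Now let $\sigma$ have no such difference within distance $k$ of $t$. Let $u$ be the first base setup after $t$, or $T+1$ if there is none. Then $s^\sigma_t-s^\circ_t=s^\sigma_{u-1}$, which is zero unless $u\in\sigma$.

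For consecutive base setups $p<p'$, merging their lots cannot lower the priced cost. Therefore

$$\pi_p+h_p+\dots+h_{p'-1}-\pi_{p'}\ge\underline f/(U+\overline d).$$

The units counted by $s^\sigma_{u-1}$ are produced at base setups before $u$. Postponing them to $u$ saves at least $\underline f/(U+\overline d)$ per unit. Hence $s^\sigma_{u-1}\le\min\{U,O(r_\sigma)\}=O(\sqrt{r_\sigma})$.

The items deleted in (R1) contribute $O(\lambda)$. For the others, Cauchy–Schwarz gives $\sum\sqrt{r_\sigma}\le\sqrt{KnR}$. ∎

**Proposition 6.** *Let $c_0=\underline d/(2K^2)$. For $1\le t<T$ and real $e$ with $|e|\le c_0n$, the switches at $t$ can be replanned so that their total stock differs from its base value by exactly $e$, at an extra priced cost of $O(e^2/n+\Delta)$.*

*Proof.* Let $A$ be the interval in (R3a), and let $z^\circ$ be the total base stock of $Z_t$. Both $z^\circ$ and the endpoints of $A$ have absolute value $O(\lambda)$. Reserve the switch outside $Z_t$ with the smallest positive $\xi$.

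Outside $Z_t$, reversing a switch raises the stock if $\xi>0$ and lowers it if $\xi<0$. Reverse unreserved switches of the appropriate sign, in increasing order of $|\xi|$, until $e+z^\circ$ minus the accumulated change lies in $A$. Each step has length in $[\underline d,\overline d]$, so this takes $j\le(|e|+O(\lambda))/\underline d$ steps. For large $K_1$ we have $j+1\le n/K^2$. By (R3b) the switches are available, and they cost $O(j(j+\lambda)/n)$.

Next, replan $Z_t$ according to (R3a). This costs $O(\Delta)$ and leaves a shortfall in $[0,1/n]$. The reserved switch has both setups open, so we move the shortfall from its second lot to its first, at cost $O(1/n)$. ∎

Fix an optimal linear solution, with total stocks $\hat S_t$. In a cheapest plan all pieces have value zero, and there are no early units. Applying Proposition 5 with $R=0$ and averaging gives

$$\Big|\hat S_t-\sum_i s^{\circ\, i}_t\Big|=O(\lambda).\tag{7}$$

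**Corollary 2.** *A regular instance has a feasible solution $\zeta'$ with total stocks $\hat S_t$ and with all item stocks at most $U$. Its only pieces of nonzero value are switches, of total value $O(\Delta)$ at each $t$. In particular, $z^*-z_{LP}=O(T\Delta)$.*

*Proof.* Start from the base plans and apply Proposition 6 at every $t<T$, using (7). The loads then equal those of the linear solution, so the last sum in (6) vanishes. ∎

## 4. Optimality inequalities in the original space

Corollary 2 does not prevent an optimal solution from spending the whole gap in one period. We now rule this out.

Fix an optimal solution $\zeta^*$. For an interval $J$ of integers, let $G(J)$ be the total value of the pieces of $\zeta^*$ whose support lies in $J$. Define the boundary cost

$$B(a)=\sum_{\tau\text{ meeting }[a-k,\,a+k]}r(\tau)/|\tau|^4.$$

From now on, "idle" refers to the fixed linear solution, and all integers outside $[1,T]$ count as idle.

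**Proposition 7.** *If $a<b$ are idle, then $G([a,b])=O\big((b-a)\Delta+B(a)+B(b)\big)$.*

The proof is in the Supplement. It resets the segments inside $[a,b]$ to their base plans and restores feasibility with switches. The segments that cross the boundary cause a deviation in stock, whose effect is bounded by Propositions 5 and 6.

**Theorem 2.** *In a regular instance, every optimal solution satisfies $G(J)=O(|J|\Delta)$ for every interval $J$.*

*Proof.* Let $L_0\ge\ell$ be an integer constant, chosen below. Let $\Gamma$ be the supremum of $G(J)/|J|$ over intervals with $|J|\ge L_0$. It is finite. Take such an interval $J$, of length $L$.

Sum $B(a)$ over the $L$ integers immediately before $J$. A piece of length $j$ is counted at most $j+2k$ times. All counted pieces of that length lie in one interval of length $L+2k+2j$. The sum is therefore at most

$$\sum_{j\ge1}\frac{j+2k}{j^4}\,\Gamma\,(L+2k+2j)=O(\Gamma L).$$

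At least $L/(2\ell)$ of these integers are idle, so some idle $a$ among them has $B(a)=O(\Gamma)$. Likewise, some idle $b$ among the $L$ integers after $J$ has $B(b)=O(\Gamma)$.

Proposition 7 now gives $G(J)\le A_1L\Delta+A_2\Gamma$, where the constants $A_1$ and $A_2$ do not depend on $L_0$. Hence $\Gamma\le A_1\Delta+A_2\Gamma/L_0$. Choosing $L_0\ge2A_2$ yields $\Gamma\le2A_1\Delta$. A shorter interval is contained in one of length $L_0$. ∎

**Corollary 3.** *There is a constant $K_2$ such that, in a regular instance, every optimal solution satisfies the following inequality (called the* margin inequality*) for every $t$:*

$$\sum_i\frac{m^i_t}{w^i_t}\,\big|y^i_t-y^{\circ\, i}_t\big|\le K_2\Delta.\tag{8}$$

*It has $(nT)^{O(1)}$ solutions in $\{0,1\}^n$, and they can be listed in polynomial time.*

*Proof.* By Proposition 3, an item with $y^i_t\ne y^{\circ\, i}_t$ has a piece $\tau$ containing $t$ with $r(\tau)\ge m^i_t$ and $|\tau|^6\le w^i_t$. The pieces of length $j$ that contain $t$ lie in an interval of length $2j$. By Theorem 2, the left side of (8) is at most $\sum_jj^{-6}O(j\Delta)=O(\Delta)$.

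For the count, rank the items by $m^i_t/w^i_t$. The first $K\lambda$ items allow at most $2^{K\lambda}$ choices. By (R2), the ranks of the other deviating items sum to at most $Q=KK_2\lambda^2$. For any $\alpha>0$, the number of sets of positive integers with sum at most $Q$ is at most

$$e^{\alpha Q}\prod_{j\ge1}(1+e^{-\alpha j})\le e^{\alpha Q+1/\alpha}.$$

Taking $\alpha=Q^{-1/2}$ gives $e^{O(\lambda)}$ solutions in all. The admissible sets of deviating items are closed under taking subsets, so depth-first search lists them. ∎

Since $y^\circ$ is fixed, (8) is linear in $y$. It may cut off feasible solutions, but it cuts off no optimal one.

## 5. An exact algorithm over $k$-period windows

Inequalities (8) leave polynomially many setup patterns in each window of $k$ periods. It remains to handle the continuous variables. Put

$$\overline z=1+nT(\overline f+T\overline h\,\overline d),\qquad \theta=\frac1{8\phi n^2T^2},\qquad \varepsilon=\Big\lceil \frac{8\phi n^3T^3\overline z}{\theta}+\frac1{\underline d}\Big\rceil^{-1}.$$

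Every feasible solution costs at most $\overline z-1$. The *rounded instance* is obtained by rounding each demand down to a multiple of $\varepsilon$.

**Algorithm 1.**

1. Report failure if (C) does not hold. If $n<K_1\lambda$, set $Y_t=\{0,1\}^n$. Otherwise test regularity, report failure if the test fails, and let $Y_t$ be the set of solutions of (8).

2. Build lists $\mathcal S_t$ of stock vectors, with $\mathcal S_0=\mathcal S_T=\{0\}$. If $n<n_0$, include all vectors of multiples of $\varepsilon$ in $[0,T\overline d]^n$. Otherwise include every vector obtained as follows.
   - Choose $y_u\in Y_u$ for $t<u\le\min\{t+k,T\}$, so that every item has a setup in $(t,t+k]$. Here $T+1$ counts as a setup.
   - Give each item its rounded demand of the periods strictly between $t$ and its next setup.
   - For at most $2k$ items, add a multiple of $\varepsilon$ in $[0,U]$.

3. Join $s_{t-1}\in\mathcal S_{t-1}$ to $s_t\in\mathcal S_t$ by an arc labeled $y_t\in Y_t$ whenever these vectors satisfy the constraints of period $t$ in the rounded instance. The length of the arc is the cost of that period. Find a shortest path through the layers, and let $\bar y$ be its labels.

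4. Solve the original problem with $y=\bar y$ fixed. Return the solution if it exists and every path with labels other than $\bar y$ is longer than its cost. In all other cases, report failure.

All lists have polynomial size. The last test takes $nT$ further shortest path computations, each of which forces one setup to differ from $\bar y$.

**Proposition 8.** *If Step 1 does not report failure, then some optimal solution has a setup vector $y^*$ that labels a path of length at most $z^*$.*

*Proof.* Choose an optimal solution that is a vertex of the polytope obtained by fixing its setups $y^*$. We have $y^*_t\in Y_t$ for all $t$, either trivially or by Corollary 3.

With $y^*$ fixed, the problem is a minimum cost flow problem. Deleting the excess demand gives a flow for the rounded instance with no larger production or stock. Forbid all arcs that the original solution does not use, and, if $n\ge n_0$, bound the stocks by $U$. All demands and bounds are multiples of $\varepsilon$. Hence there is a solution in multiples of $\varepsilon$, with setups $y^*$ and cost at most $z^*$. If $n<n_0$, this completes the proof.

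Let $n\ge n_0$. Call a setup $u$ of an item a *split* if its entering stock in the original solution is positive. Represent it by an edge between $u$ and the item's previous setup.

These edges form a forest on the periods. Indeed, every setup has positive production, since setup costs are positive. Along a cycle we could shift a small amount in either direction without changing any load, contrary to the choice of a vertex.

Splits in $(t,t+k]$ have both endpoints in $(t-k,t+k]$, so there are fewer than $2k$ of them. An item's stock at $t$ is its demand before the next setup plus the stock entering that setup. The rounded stock vector therefore belongs to $\mathcal S_t$. ∎

*Proof of Theorem 1.* Suppose that the algorithm returns a solution. Every path with labels other than $\bar y$ is then longer than $z^*$. By Proposition 8 we have $\bar y=y^*$, so the solution is optimal.

By Proposition 4, the probability that (C) and (P) hold and Step 1 fails is at most $1/(2nT)$. We bound the probability of a later failure.

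For $e=(i,t)$ and $b\in\{0,1\}$, let $z_{e,b}$ be the optimal value with $y_e=b$, and let $F_{e,b}=\min\{z_{e,b},\overline z\}$. When both values are finite, $z_{e,1}-z_{e,0}$ equals $f_e$ plus a quantity independent of $f_e$. Thus, except with probability $2\phi\theta nT=1/(4nT)$, the two values differ by more than $\theta$ for every $e$.

The function $F_{e,b}$ is nondecreasing in each demand and takes values in $[0,\overline z]$. Lowering one demand by $\varepsilon$ therefore lowers its expectation by at most $\phi\varepsilon\overline z$. Lowering the demands one at a time shows that rounding lowers the expectation by at most $nT\phi\varepsilon\overline z$. By Markov's inequality, no $F_{e,b}$ falls by more than $\theta$, except with probability $2n^2T^2\phi\varepsilon\overline z/\theta\le1/(4nT)$.

Outside these events, every solution of the rounded instance with setups other than $y^*$ costs more than $z^*$. Proposition 8 then gives $\bar y=y^*$, and Step 4 succeeds. ∎

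## 6. Conclusions

For independent continuous data with spare capacity and bounded prices, windows of constant length lead to an exact polynomial algorithm, with high probability and for any horizon. Two-period segments provide the local repairs, and the margin inequalities make each window small enough to enumerate.

The exponent depends on the model constants and is large, so we make no claim of practical efficiency. The algorithm links windows through entire stock vectors, and it does not show that an intersection of $k$-period convex hulls is exact. Our model also does not contain the test set of Doostmohammadi and Akartunalı (2018), which has discrete setup costs and no spare capacity on average. That regime remains open, as do positive setup times and costs that are constant over time.

## Supplement

### S1. Proof of Proposition 1

We reduce from Independent Set on a graph with $n$ vertices and $m$ edges, with target size $q\le n/2$. This restriction can be met by adding vertices adjacent to all others. Use one item per vertex and $T=2m+7$ periods. Assign the edges to periods $7,9,\dots,2m+5$.

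Set $d^i_t=11$ if $i$ is an endpoint of the edge assigned to $t$, and $d^i_t=10$ otherwise. All setup costs are 6. Choose the holding costs so that $h^i_{t-1}d^i_t=4$, except that this product is $4.5$ for $t=2$ and $t=T$. The cost $h^i_T$ is irrelevant.

Compare the cost of each lot with 5 per period covered. A lot of length one has excess 1. A lot of length two has excess 0, or $0.5$ at either end of the horizon. A longer lot has excess above 2. Since $T$ is odd, each item has exactly two optimal uncapacitated plans, both of excess $1.5$. Plan A produces in the odd periods. Plan B produces in period 1 and in the even periods.

Set $C_2=20(n-q)$ and $C_5=20q$. Each edge period has capacity $20q+1$, and all other periods have capacity $100n$. A solution of cost $n(5T+1.5)$ must give plan A to exactly $q$ items, no two of them adjacent. Conversely, any such choice is feasible.

Giving weight $q/n$ to plan A for every item attains this cost in the linear relaxation, so $\pi=0$. Period 1 has capacity $100n$, and so does at least one of any two consecutive periods. This gives (C). ∎

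### S2. Proof of Proposition 4

In this proof, hidden constants do not depend on $K$. The triples $(d^i_v,f^i_v,h^i_{v-1})$ are independent, and each makes $v$ a renewal with probability at least a constant $p\in(0,1)$.

**Condition (R1).** Let $L^i_t$ be the distance between the nearest renewals strictly before and strictly after $t$. For $t=1$, use 1 as the former. Then $w^i_t\le(L^i_t)^6$, and $L^i_t$ does not depend on $f^i_t$. Also,

$$\Pr(L^i_t\ge j)\le p_j:=2(1-p)^{j/2-1}.$$

By the Chernoff bound, the number of items with $L^i_t\ge j$ exceeds $\max\{6np_j,8\lambda\}$ with probability at most $2^{-8\lambda}$. Outside an event of probability $1/(6nT)$, this happens for no $t$ and $j$, and all $L^i_t$ are at most an integer $\Lambda=O(\lambda)$.

Let $E_t$ consist of the $\lceil8\lambda\rceil$ items with the largest $L^i_t$. At most $6np_j$ of the other items have $L^i_t\ge j$, so

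$$\sum_{i\notin E_t}(L^i_t)^6=O(n).\tag{9}$$

This gives (R1) for large $K$.

**Condition (R2), zero margins.** Suppose that $m^i_t=0$. The segment containing $t$ then has two cheapest Wagner–Whitin plans with different setups. Equating their priced costs shows that a nonempty signed sum of the item's setup costs equals an affine function of $\pi_{t-\Lambda},\dots,\pi_{t+\Lambda}$. The coefficients of this function depend only on $d$ and $h$.

Fix $2\Lambda+2$ items, and for each an interval and a pair of plans. Given $d$ and $h$, the signed sums are independent and have densities. The equations would place them in an affine subspace of dimension at most $2\Lambda+1$, which has probability zero. There are finitely many choices. Hence, apart from a null event, at most $2\Lambda+1$ items have zero margin at $t$.

**Condition (R2), positive margins.** Fix $t\ge2$, a set $I'$ of items and numbers $\rho_i>0$. Condition on all data except $(f^i_t)_{i\in I'}$, and assume that the instance is feasible. We claim that

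$$\Pr\big(0<\tilde m^i_t\le\rho_i\text{ for all }i\in I'\big)\le\prod_{i\in I'}2\phi\rho_i.\tag{10}$$

For $b\in\{0,1\}^{I'}$, let $\mathcal L^b$ be the Lagrangian function with $y^i_t=b_i$ imposed for $i\in I'$. The unexposed costs change $\mathcal L^b$ only by an additive constant. Its lexicographically smallest maximizer $\pi^b$, if there is one, is therefore fixed by the conditioning.

Suppose that the margins in $I'$ are positive, and let $b$ be the base setups. Then $\mathcal L=\mathcal L^b$ near $\pi$. By concavity, $\pi$ maximizes $\mathcal L^b$. If $\mathcal L^b$ had a lexicographically smaller maximizer, a short step toward it would give a lexicographically smaller maximizer of $\mathcal L$. Thus $\pi=\pi^b$.

At the fixed prices $\pi^b$, the event in (10) confines each $f^i_t$ to an interval of length $\rho_i$. Summing over $b$ proves (10). For $t=1$ the bound is trivial, because $\tilde m^i_1=\infty$.

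The same bound holds for $m^i_t$ with $2\phi$ replaced by $\max\{2\phi,1/\eta\}$, since the factors with $\rho_i\ge\eta$ are then at least one.

Now condition on all data except the setup costs of period $t$, and assume (9). Suppose that (R2) fails at rank $j>K\lambda$. For large $K$, at least $j'=\lceil j/2\rceil$ items outside $E_t$ then satisfy

$$0<m^i_t<\frac{j\,(L^i_t)^6}{Kn}.$$

Summing the product bound over all sets of $j'$ such items, this has probability at most

$$\frac{(O(j/K))^{j'}}{j'!}\le e^{-j'}\le e^{-K\lambda/2}.$$

The sum over $j$ and $t$ is at most $1/(6nT)$ for large $K$.

**Condition (R3).** We use the following theorem of Lueker (1998). *There is an absolute constant $A_0$ such that, if $0<\epsilon<1/3$ and $N\ge A_0\ln(1/\epsilon)$, then $N$ independent uniform variables on $[-1,1]$ have the following property with probability at least $1-\epsilon$: every point of $[-1/2,1/2]$ is within $\epsilon$ of a subset sum.*

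By (5), for each $g\in[-\Pi,\Pi]$ the equation $f=d(h+g)$ has a solution in the interior of the parameter box. By compactness there is a constant $\beta\in(0,\eta)$ with the following property. For each such $g$ there are intervals $I_g\subseteq[\underline d,\overline d]$ and $H_g\subseteq[\underline h,\overline h]$, both of length $\beta$, on whose product $d(h+g)\pm\beta\in[\underline f,\overline f]$.

Fix $t<T$, and fix $g$ on a grid of mesh at most $1/n$ in $[-\Pi,\Pi]$. Put $\xi_g=d_{t+1}(h_t+g)-f_{t+1}$. The triple $(d_{t+1},h_t,\xi_g)$ has density at least $\phi^{-3}$ on $I_g\times H_g\times[-\beta,\beta]$. On this set $t+1$ is not a renewal, since $\beta<\eta$. Independently, $t$ and $t+2$ are renewals with probability at least $p^2$.

Let $\Xi\subseteq[-\beta,\beta]$ be an interval. The law of each item therefore has a mixture component of weight $p^2\phi^{-3}\beta^2|\Xi|$ in which the item has a switch at $t$, with $\xi_g\in\Xi$ and with size uniform on $I_g$. Under (P), some grid point gives $|\xi-\xi_g|\le\overline d/n$ for all items.

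For (R3b), take

$$\Xi=\pm\Big(\frac{K\lambda+\overline d}{n},\ \frac{K(j+2\lambda)-\overline d}{n}\Big].$$

Since $j,\lambda\le n/K^2$, this interval lies in $[-3/K,3/K]\subseteq[-\beta,\beta]$. The expected number of switches in it is $\Omega(K(j+\lambda))$. There are at least $j$ of them except with probability $e^{-\Omega(K\lambda)}$.

For (R3a), take $\Xi=[-K\lambda/(2n),K\lambda/(2n)]$. Except with probability $e^{-\Omega(K\lambda)}$, this gives $\Omega(K\lambda)$ switches with independent sizes uniform on $I_g$. For the appropriate grid point they belong to $Z_t$.

Pair these switches. The difference of the sizes in a pair has a mixture component of weight $1/2$ that is uniform on $[-\beta/2,\beta/2]$. Keep the pairs drawn from that component, and divide them evenly into $\lceil2\overline d/\beta\rceil$ batches. Apply Lueker's theorem to each batch, with $\epsilon=e^{-\Omega(K\lambda)}$.

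Except with probability $e^{-\Omega(K\lambda)}$, the subset sums of the differences then approximate every point of $[-\overline d/2,\overline d/2]$ within $1/(2n)$. Choosing one switch from each pair realizes these sums up to a common additive constant. Shifting the interval by a further $1/(2n)$ gives (R3a).

There are $O(n^2T)$ choices of $(t,g,j)$. For large $K$, the total failure probability of (R3) is at most $1/(6nT)$. ∎

### S3. Proof of Proposition 7

We may assume that $[a,b]$ meets $[1,T]$. Write $B=B(a)+B(b)$. Let $c\le1$ be a small constant, fixed in the first case.

**Case 1: $B\le cn$.** We modify $\zeta^*$ in three steps.

*Step 1.* For each segment that starts in $[a,b]$, postpone its early units to its first period, opening that period if necessary. The priced cost falls by the values of these entry pieces.

Production removed from periods before $a$ belongs to segments that start in $[a,a+k)$. By Proposition 3 its amount is $O(B)$.

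*Step 2.* Replace the stand-alone plan of every segment $\sigma\subseteq[a,b]$ by its base plan. The priced cost falls by the values of these interior pieces.

Such a segment may also have produced early units for segments that start in $(b,b+k]$. Move each such unit to the last base setup of $\sigma$ not later than its production period. If $\sigma$ is a switch, move it to the first period of $\sigma$ instead. The total amount moved is $O(B)$, and each unit moves by at most $k$ periods. The extra priced cost is therefore $O(B)$.

For $a-1\le t\le b$, let $e_t$ be $\hat S_t$ minus the current total stock, with $e_t=0$ outside $[1,T-1]$. Put $j_t=\max\{1,\min\{t-a,b-t\}\}$. Apart from the term (7), $e_t$ has two sources.

- The first consists of the segments that contain $t$ and were not replaced. Each contains $a-1$ or $b+1$ and has length at least $j_t$. Proposition 5 applies to them with $R\le B/j_t^2$.
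- The second consists of early units of segments that start after $b$. They are present only when $t>b-2k$, and their amount is $O(B)=O(\sqrt{nB})$.

Consequently

$$|e_t|=O\big(\lambda+\sqrt{nB}/j_t\big).$$

For small $c$ and large $K_1$, this is at most $\min\{c_0,\delta/2\}\,n$.

*Step 3.* For each $t\in[a,b-1]\cap[1,T-1]$, use Proposition 6 to make the total stock equal to $\hat S_t$. The switches involved lie in $[a,b]$, so they were reset in Step 2. Their first setups remain open, so the moved units are unaffected. Since $\sum_tj_t^{-2}=O(1)$, the extra priced cost is $O((b-a)\Delta+B)$.

We now check the capacities and the slack terms in (6).

- Loads after $b$ are unchanged.
- Loads before $a$ have only decreased, by $O(B)$ in total. This raises the slack terms by $O(B)$.
- Loads strictly between $a$ and $b$ equal those of the linear solution, so their slack terms vanish.
- The loads at $a$ and $b$, if these lie in the horizon, differ from the linear ones by at most $\delta n/2$. These periods are idle, so the loads are feasible and the prices are zero.

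The new solution is feasible, and its cost is at most $z^*-G([a,b])+O((b-a)\Delta+B)$. The claim follows from the optimality of $\zeta^*$.

**Case 2: $B>cn$.** It suffices to show that $G([a,b])=O((b-a)\Delta+n)$.

Choose an integer constant $k_1\ge k$ with $\delta k_1-\kappa\ge U$. Take two feasible solutions with stocks at most $U$. We claim that we can follow the first through period $t$ and the second after period $t+k_1$, paying $O(n)$ in between.

To see this, subtract the first solution's stocks at $t$ from the earliest demands after $t$. They are exhausted within $k$ periods. Add the second solution's stocks at $t+k_1$ to the demands of that period. For $u<t+k_1$, the net demand in $(t,u]$ is at most the capacity in $(t,u]$, because the first solution is feasible. For $u=t+k_1$, the same holds by (C). Producing in order of due dates is therefore feasible. All stocks in between are $O(1)$, so the cost is $O(n)$.

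Place such changeovers immediately before and after $[a-k,b]$. If one does not fit in the horizon, omit it and extend the middle part to that end. With $\zeta'$ from Corollary 2, form two feasible solutions:

- $\zeta^A$ follows $\zeta'$ in the middle and $\zeta^*$ outside;
- $\zeta^B$ follows $\zeta^*$ in the middle and $\zeta'$ outside.

Their costs sum to at most $\text{cost}(\zeta^*)+\text{cost}(\zeta')+O(n)$. Since $\zeta^*$ is optimal,

$$\text{cost}(\zeta^B)\le\text{cost}(\zeta')+O(n).$$

In a plan with stocks at most $U$, a piece is determined by the plan on its support and on the $k$ preceding periods. Hence $\zeta^B$ contains all the pieces counted by $G([a,b])$. It also contains all switches of $\zeta'$, except those within constant distance of $[a,b]$, whose total value is $O((b-a)\Delta)$. The slack terms of $\zeta'$ vanish. Applying (6) to $\zeta^B$ and $\zeta'$ proves the claim. ∎

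### S4. Proof of Corollary 1

If $n<K_1\lambda$, neither the algorithm nor its analysis uses (P). Assume $n\ge K_1\lambda$. Put $\ell'=1+(\kappa+2\mu/\underline h)/\delta$, and choose $W$ such that

$$4\mu\big(1+(1+\mu)\max\{\ell'\overline d,1/\underline h\}\big)<\delta W.$$

Set $\Pi=\ell'(W+2\mu/\delta)$. This number does not depend on $\overline f$, $\overline h$ or $\phi$, so (5) holds when $W_0$ is large.

Put $f^i_{T+1}=0$. By Markov's and Hoeffding's inequalities, if $K_1$ is large, then with probability at least $1-1/(nT)$ we have, for all $t$ and $v$,

$$\sum_if^i_t\le2\mu n,\qquad \sum_{i:\,h^i_t\ge W/2}(1+f^i_v)\le\frac{4\mu(1+\mu)n}{W}.\tag{11}$$

We show that (11) and the capacity conditions imply (P).

As in Proposition 2, cheapest plans satisfy $s^i_{v-1}\le f^i_v/\underline h$ when $\pi_v=0$. Periods with positive prices have no slack. By (C) and (11), every run of such periods is shorter than $\ell'$.

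Suppose that $\pi_t-\pi_{t-1}\ge W$. The load at $t$ is then $C_t\ge\delta n$. Let $v$ be the next period with zero price, or $T+1$. Every cheapest plan has $x_t\le\ell'\overline d+f_v/\underline h$. Moving its production from $t$ to $t-1$ shows that $x_t(W-h_{t-1})\le f_{t-1}$. Thus $x_t\le2f_{t-1}/W$ unless $h_{t-1}\ge W/2$. By (11) the load is below $\delta n$, a contradiction. Prices therefore rise by less than $W$ per period.

It remains to bound $\pi_1$. If $\pi_1,\dots,\pi_t$ are all positive, then $\hat S_t\ge\delta n$, and so $t<T$. Postponing the stock at $t$ to period $t+1$ shows that every cheapest plan satisfies

$$s_t\Big(\min_{u\le t}\pi_u-\pi_{t+1}\Big)\le f_{t+1}.$$

The running minimum of the prices thus falls by at most $2\mu/\delta$ per period. It reaches zero within $\ell'$ periods, so $\pi_1\le2\mu\ell'/\delta$. Hence (P) holds, and Theorem 1 applies. ∎
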